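# A Sharp Tractability Threshold for Soft-Residual Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-residual regression, introduced by Song, Wang and Yin, adds a skip connection to softmax regression:
$$\min_{x\in\mathbb R^d}\ \|\langle \exp(Ax)+Ax,\mathbf 1_n\rangle^{-1}(\exp(Ax)+Ax)-b\|_2^2 .$$
Its published analysis is local and gives the same guarantee as for softmax. We ask when the skip connection makes the unregularized problem globally solvable.

Let $\sigma$ bound the normalizer times $\|b\|_\infty$, and let $\eta\in(0,1/5)$ bound the relative error. The task is to fit $b$ as well as the best point obeying these bounds, up to an additive $\epsilon$. We prove that its complexity changes exactly on the curve
$$\sigma(1+\eta)=5-\ln 2 .$$
Below the curve, a deterministic algorithm runs in time polynomial in the input size and $\log(1/\epsilon)$. It needs no initial point and no assumption on $A$, although the loss can have arbitrarily many spurious local minima. On the curve, time polynomial in the input size and $1/\epsilon$ suffices. Above the curve, the task is NP-hard for a constant $\epsilon$. Without the skip connection, the tractable region is empty unless P = NP.

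## 1 Introduction

A softmax unit normalizes the vector $\exp(Ax)$, and a residual block adds its input to its output [HZRS16]. Song, Wang and Yin combined the two in one regression problem.

**Definition 1.1** (Soft-residual regression, [SWY23]). Let $A\in\mathbb R^{n\times d}$, and let $b\in\mathbb R^n$ satisfy $b\ge0$ and $0<\|b\|_1\le1$. Put
$$u(x):=\exp(Ax)+Ax,\qquad \alpha(x):=\langle u(x),\mathbf 1_n\rangle,\qquad f(x):=\alpha(x)^{-1}u(x).$$
The goal is to minimize $L(x):=0.5\|f(x)-b\|_2^2$.

The assumptions on $b$ are those of [SWY23, Theorem 9.1]. That theorem concerns a Newton method which adds weights $w_i^2\ge100$ to the Hessian. It must start within distance $0.1\,l\,n^{-1.5}e^{-30R^2}$ of the optimum, where $R$ bounds the norms of $A$ and of the optimum, and $l$ is a curvature parameter. The theorem for softmax regression in [DLS23] has the same form. These results therefore do not show what the term $Ax$ contributes.

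One difference is that the term $Ax$ destroys the shift invariance of softmax, so the size of the normalizer becomes meaningful.

**Definition 1.2** (Scale and relative error). For $\alpha(x)\ne0$, let
$$\mathrm{sc}(x):=\alpha(x)\|b\|_\infty,\qquad \mathrm{err}(x):=\|f(x)-b\|_2/\|b\|_2 .$$
Let $X(\sigma,\eta):=\{x: 0<\mathrm{sc}(x)\le\sigma,\ \mathrm{err}(x)\le\eta\}$ and $\mathrm{OPT}:=\inf_{X(\sigma,\eta)}\mathrm{err}$.

The scale is the largest entry of the unnormalized target $\alpha(x)b$. A small scale does not force a nearly uniform prediction. For example, when $A=I_n$, every probability vector is fitted exactly at every positive scale.

**Definition 1.3** (The problem $\mathsf{SRR}(\sigma,\eta)$). Given rational $A,b$ with $X(\sigma,\eta)\neq\emptyset$, and $\epsilon\in(0,1)$, find $\widetilde x$ with $\mathrm{err}(\widetilde x)\le\mathrm{OPT}+\epsilon$.

Whenever a global minimizer of $L$ lies in $X(\sigma,\eta)$, this is global minimization of $L$. Write $\tau_c:=5-\ln2=4.3068\ldots$. For every fixed $\eta\in(0,1/5)$, Theorem 9.1 gives the following classification in the Turing model.

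| Region | Complexity of $\mathsf{SRR}(\sigma,\eta)$ |
|---|---|
| $\sigma(1+\eta)<\tau_c$ | polynomial in the input size and $\log(1/\epsilon)$ |
| $\sigma(1+\eta)=\tau_c$ | polynomial in the input size and $1/\epsilon$ |
| $\sigma(1+\eta)>\tau_c$ | NP-hard for a constant $\epsilon$ |

The proof starts from two observations. First, $(e^z+z-y)^2$ is convex in $z$ exactly when $y\le\tau_c$, whereas $(e^z-y)^2$ is nonconvex for every $y>0$. Second, every stationary point of $L$ is stationary for an unnormalized problem with target $tb+\mu\mathbf 1_n$, for two unknown scalars $t,\mu$.

The main step is a sharp bound on $\mu$, which makes that problem convex. We then search an analytic two-parameter family of convex minimizers. A matching reduction from Max-Cut shows that the curve cannot be moved.

**Roadmap.** Section 2 discusses earlier work, and Section 3 collects notation and tools. Sections 4 and 5 compute the gradient and the Hessian. Section 6 shows that a nearly optimal point solves a convex problem. Section 7 shows that this solution is analytic in $(t,\mu)$. Section 8 proves hardness. Section 9 gives the algorithm and the main theorem, and Section 10 concludes. Appendix A constructs spurious local minima.

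## 2 Related Work

**Softmax Regression.** Exponential, softmax and soft-residual regression were studied in [LSZ23], [DLS23] and [SWY23], respectively. Their Newton steps take nearly input-sparsity time, but they use regularization and a good initial point. Our algorithm has a much larger polynomial running time and needs neither. To our knowledge, it is the first global algorithm for the unregularized problem of [SWY23].

**Residual Neural Networks.** Skip connections improve the landscape of deep linear networks [HM17]. Recent work shows that they remove bad stationary points or spurious minima in certain shallow ReLU models [DLP+26, ZGBL26]. In our setting, spurious minima remain and the skip connection changes the computational complexity.

**Single Neurons.** The squared loss of one neuron can have exponentially many local minima [AHW95], and minimizing it is NP-hard for the sigmoid and the ReLU [Š02, GKMR21]. Convexity for bounded labels has been observed for a specially designed link [GG23]. An exact scalar convexity condition for a quartic Bregman loss appears in [V26]. Lemma 5.1 is a computation of the same kind. It does not settle our problem, because the normalized loss stays nonconvex.

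**Convergence and Optimization.** Fixing a denominator and searching over its value is used for regularized total least squares in [BB06]. Searching a grid in a few nonconvex directions goes back at least to [V92]. We use both ideas.

## 3 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for $\mathbf 1_n$, and $\circ$ for the entrywise product. Scalar functions act entrywise, and $\max y$ is the largest entry of $y$.

The parameters $\sigma>0$ and $\eta\in(0,1/5)$ are constants whose digits are computable in polynomial time. Implied constants may depend on them. "Size" means the bit length of the input data. By deleting dependent columns, we assume that $A$ has full column rank.

### 3.1 Basic Definitions

**Definition 3.1.** We define
$$\begin{aligned}
\phi(z)&:=e^z+z, & \psi&:=\phi^{-1}, & q(s)&:=\psi(s)\,\phi'(\psi(s)),\\
c(x)&:=f(x)-b, & T&:=\sigma/\|b\|_\infty, & y(t,\mu)&:=tb+\mu\mathbf 1,\\
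h_y(z)&:=0.5(\phi(z)-y)^2, & H_y(x)&:=0.5\|u(x)-y\|^2 .
\end{aligned}$$

### 3.2 Basic Facts

**Fact 3.2.**

- Part 1. $\psi$ is real analytic and 1-Lipschitz, and $\psi(0)=-0.5671\ldots$.
- Part 2. $|z|\le1+|\phi(z)|$ and $e^z\le1+|\phi(z)|$ for all real $z$.
- Part 3. If $\alpha(x)>0$ and $\mathrm{err}(x)\le1$, then $\|u(x)\|\le2\alpha(x)$, $\|b\|\ge1/(2\sqrt n)$, and $T=O(n)$.

*Proof.* Parts 1 and 2 follow from $\phi'\ge1$ and from $e^z\le\phi(z)$ for $z\ge0$. Part 3 follows from $n^{-1/2}\le\|f(x)\|\le2\|b\|\le2$. ∎

We use three published results.

**Fact 3.3** (Ellipsoid method, [GLS88]). Let a convex function on a full-dimensional rational polytope be $M$-Lipschitz and computable to any precision in polynomial time. Then it can be minimized to additive error $2^{-k}$ in time polynomial in the size, $\log M$ and $k$.

**Fact 3.4** ([R92]). Solvability of a fixed number of rational polynomial inequalities in two real variables is decidable in time polynomial in their degrees and bit lengths.

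**Fact 3.5** ([BK99]). There are constants $0<a_1<a_2$ for which the following is NP-hard. Given a graph with $N$ vertices and maximum degree 3, distinguish whether some bipartition leaves at most $a_1N$ edges uncut, or every bipartition leaves at least $a_2N$ edges uncut.

We also need a standard interpolation estimate.

**Fact 3.6.** Let $F$ be holomorphic and bounded by $M\ge1$ on $\{|s_1|,|s_2|\le16\}$. Let $P$ have degree at most $k$ in each variable. Suppose $|P-F|\le16^{-k}$ on the equispaced $(k+1)\times(k+1)$ grid of $[-1,1]^2$. Then $|P-F|=O(M4^{-k})$ on $[-1,1]^2$.

*Proof.* By Cauchy's estimates, truncating the Taylor series at degree $k$ in each variable gives error $O(M16^{-k})$ on the square. The $j$-th univariate Lagrange polynomial is bounded by $\binom kj$. Hence the difference between $P$ and the truncation is at most $4^k$ times its maximum on the grid. ∎

## 4 Gradient

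In this section, we relate the normalized loss to the unnormalized losses $H_y$. We allow a penalty on the normalizer, which is used only in the analysis.

**Lemma 4.1.** Let $p:(0,\infty)\to\mathbb R$ be continuously differentiable. Fix $x$ with $t:=\alpha(x)>0$, and put $u:=u(x)$,
$$\mu:=\langle c(x),u\rangle-t^2p'(t),\qquad y:=y(t,\mu).$$

- Part 1. The gradient of $L+p(\alpha)$ at $x$ equals $t^{-2}\nabla H_y(x)$.
- Part 2. $\langle u-y,u\rangle=t^3p'(t)$.
- Part 3. If $\nabla H_y(x)=0$, then $\langle u-y,q(u)\rangle=0$.

**Proof of Part 1.** Let $J:=\mathrm{diag}(\phi'(Ax))A$. The Jacobian of $f$ is $t^{-1}(I_n-f\mathbf 1^\top)J$, as in [SWY23, Lemma 4.1]. The gradient is therefore
$$t^{-1}J^\top(c-\langle c,f\rangle\mathbf 1)+p'(t)J^\top\mathbf 1=t^{-2}J^\top(u-y)=t^{-2}\nabla H_y(x),$$
where the first step uses $tc=u-tb$ and the second uses the chain rule.

**Proof of Part 2.** Take the inner product of $u-y=tc-\mu\mathbf 1$ with $u$.

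**Proof of Part 3.** Since $Jx=q(u)$, we have $\langle\nabla H_y(x),x\rangle=\langle u-y,q(u)\rangle$. ∎

## 5 Hessian

Since $\nabla^2H_y(x)=A^\top\mathrm{diag}(h_y''(Ax))A$, it suffices to study one coordinate.

**Lemma 5.1.** Let $y,z\in\mathbb R$ and $w:=e^z$.

- Part 1. We have
$$\begin{aligned}h_y''(z)&=1+2w+2w^2+wz-yw\\&=\tfrac12(2w-1)^2+\tfrac12\big(2w\ln(2w)-2w+1\big)+(\tau_c-y)w.\end{aligned}$$
In particular, $h_y''(-\ln2)=(\tau_c-y)/2$.
- Part 2. If $y\le\tau_c-\gamma$ with $0<\gamma\le1/2$, then $h_y''(z)\ge\max\{\gamma/4,\ (\tau_c-y)w\}$.
- Part 3. If $y\le\tau_c$, then $|h_y'(z)-h_y'(z')|\ge c_0\min\{1,|z-z'|\}^3$ for all $z'$, with an absolute constant $c_0>0$.

**Proof of Part 1.** Differentiate $h_y'(z)=(w+z-y)(1+w)$, and use $\ln(2w)=z+\ln2$.

**Proof of Part 2.** All three terms in the second line are nonnegative, because $s\ln s-s+1\ge0$. If $w\ge1/4$, the third is at least $\gamma/4$. Otherwise, the first is at least $1/8$.

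**Proof of Part 3.** The first term is at least $\frac18\min\{1,|z+\ln2|\}^2$. Integrate this bound between $z$ and $z'$. ∎

When $\max y(t,\mu)<\tau_c$, the function $H_{y(t,\mu)}$ is strongly convex. We write $x(t,\mu)$ for its minimizer, and $U(t,\mu):=u(x(t,\mu))$.

**Lemma 5.2.** Let $t,\mu$ be rational with $\max y(t,\mu)\le\tau_c-\gamma$, where $0<\gamma\le1/2$. A rational $x$ with $\|u(x)-U(t,\mu)\|\le2^{-k}$ can be computed in time polynomial in the size, $k$ and $\log(1/\gamma)$.

*Proof.* Comparison with $x=0$ gives $\|U\|\le2\|y\|+\sqrt n$. Put $M:=\lceil2\|y\|_1\rceil+n+2$. By Fact 3.2, the minimizer lies in the polytope $-M\le(Ax)_i\le\lceil\log_2M\rceil$. There the entries of $u(x)$ are at most $\mathrm{poly}(M)$ in absolute value, so Fact 3.3 applies. Part 2 of Lemma 5.1 converts accuracy in $H_y$ into accuracy in $Ax$, and hence in $u(x)$. ∎

## 6 The Unnormalized Hessian is PSD

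Section 6.1 bounds the shift $\mu$. Section 6.2 keeps the normalizer away from zero. Section 6.3 combines them to produce a nearly optimal stationary point of some $H_y$.

### 6.1 A Core Tool: Upper Bound for the Shift

Cauchy–Schwarz alone gives $\max y\le\sigma(1+\eta+\eta^2)$. To reach the exact curve, we also use stationarity in the direction $x$.

**Lemma 6.1.** Let $0<\eta\le1/5$ and $4\le\tau\le4.308$. Let $u,v\in\mathbb R^n$ and $y=v+\mu\mathbf 1$ satisfy

- $0\le v_i\le\tau/(1+\eta)$ for all $i$, and $0<\langle v,\mathbf 1\rangle\le\langle u,\mathbf 1\rangle$;
- $\|u-v\|\le\eta\|v\|$;
- $\langle u-y,u\rangle\ge0$ and $\langle u-y,q(u)\rangle=0$.

Then $\mu\le\eta\tau/(1+\eta)$, and so $\max y\le\tau$.

*Proof.* The hypotheses give
$$\mu\langle u,\mathbf 1\rangle\le\langle u-v,u\rangle\le\eta(1+\eta)\|v\|^2\le\eta\tau\langle u,\mathbf 1\rangle,$$
so $\mu<0.87$. Put $a:=2\eta/(1+\eta)\le1/3$, and suppose for contradiction that $\mu>a\tau/2$.

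**An auxiliary function.** Since $\phi(1)<4$ and $\phi(1.15)>4.308$, the number $\zeta:=\psi(\tau)$ lies in $(1,1.15)$. Let $\kappa:=q(\tau)/\tau$. Then $\kappa-1=e^\zeta(\zeta-1)/\tau\in(0,0.15)$. Define $g(s):=\kappa s-q(s)$. With $z=\psi(s)$,
$$g(s)=(\kappa-1)s+e^z(1-z),\qquad g'(s)=\kappa-1-\frac{ze^z}{1+e^z},\qquad g(\tau)=0.$$
The function $g$ decreases where $z\ge1$. We need three bounds.

1. For $s\le0$, we have $g(s)\ge0.88-0.52|s|$. Indeed, $g(0)>0.88$ and $g'\le0.15+1/e$.
2. For $0\le s\le\tau$, we have $0\le g(s)\le\tau-s$. The lower bound follows from the formula when $z\le1$, and from monotonicity when $z\ge1$. For the upper bound, $e^z(z-1)\le1$ on this range gives $g'\ge-1$.
3. For $s\ge\tau$, we have $g(s)\le0$. If also $s\le\tau+1$, then $z<2$, so $g'\ge-2$ and $g(s)\ge-2$.

**A sum that is nonpositive.** Define
$$E_i:=(u_i-v_i)^2-\eta^2v_i^2-(u_i-y_i)\big(au_i+\tfrac{a^2}2g(u_i)\big).$$
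By the last two hypotheses,
$$\sum_iE_i=\|u-v\|^2-\eta^2\|v\|^2-\big(a+\tfrac{a^2\kappa}2\big)\langle u-y,u\rangle\le0.$$

**Every term is positive.** Fix $i$ and drop the index. Put $r:=u-(1+\eta)v$ and $m:=\mu-\eta v$. Then $u-y=r-m$, and expansion gives
$$E=(1-a)r^2+aum+\tfrac{a^2}2(m-r)g(u).$$
Moreover,
$$u-\tau\le r\le u,\qquad 0\le\tfrac a2\big(\tau-(1+\eta)v\big)<m<0.87 .$$

*Case $u\le0$.* Here $r\le u\le0$. Bound 1 and $a\le1/3$ give
$$\begin{aligned}E&\ge\tfrac23r^2-am|r|+\tfrac{a^2}2(m+|r|)(0.88-0.52|r|)\\&\ge0.63r^2-1.09am|r|+0.44a^2m.\end{aligned}$$
The discriminant in $|r|$ is $a^2m(1.1881m-1.1088)<0$, so $E>0$.

*Case $0<u\le\tau$.* If $r\le m$, bound 2 gives $E\ge aum>0$. If $r>m$, then $r-m\le u$ and
$$g(u)\le\tau-u\le\tau-(1+\eta)v<2m/a.$$
Hence $E\ge(1-a)r^2>0$.

*Case $u>\tau$.* If $r\ge m$, bound 3 gives $E\ge aum>0$. If $r<m$, then $0<u-\tau\le r<1$, so bound 3 gives $E\ge aum-a^2m>0$.

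Thus $\sum_iE_i>0$, a contradiction. ∎

### 6.2 A Core Tool: Lower Bound for the Normalizer

A lower bound on $\alpha(x)$ is assumed in [SWY23]. The next lemma removes the need for it. From now on, $X(\sigma,\eta)\ne\emptyset$, and $\xi>0$ is a rational number below a sufficiently small constant.

**Lemma 6.2.** One can compute a rational $\beta\in(0,1]$ with $\log(1/\beta)\le\mathrm{poly}(\text{size})+\log(1/\xi)$ such that some $x^\circ$ satisfies $\beta\le\alpha(x^\circ)\le T$ and $\mathrm{err}(x^\circ)\le\mathrm{OPT}+\xi$.

*Proof.* Take $x\in X(\sigma,\eta)$ with $\mathrm{err}(x)\le\mathrm{OPT}+\xi/2$. Put $\delta:=Ax-\psi(0)\mathbf 1$. Fact 3.2 gives $\|\delta\|\le\|u(x)\|\le2\alpha(x)$.

Suppose $\mathbf 1\notin\mathrm{range}(A)$. Then $\alpha(x)\ge\mathrm{dist}(\mathbf 1,\mathrm{range}(A))/4$. The squared distance is a positive rational computable in polynomial time. This gives $\beta$, with $x^\circ=x$.

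Suppose $\mathbf 1\in\mathrm{range}(A)$. Let $\beta$ be a small constant multiple of $\xi\|b\|_\infty$. If $\alpha(x)\ge\beta$, take $x^\circ=x$. Otherwise, let $\lambda:=2\beta/\alpha(x)>1$, and define $x^\circ$ by $Ax^\circ=\psi(0)\mathbf 1+\lambda\delta$. Since $\|\lambda\delta\|\le4\beta$, Taylor expansion at $\psi(0)$ gives
$$\|u(x^\circ)-\lambda u(x)\|_1=O(\|\lambda\delta\|^2)=O(\beta^2).$$
As $\lambda u(x)=2\beta f(x)$, we obtain $\alpha(x^\circ)=2\beta+O(\beta^2)\in[\beta,T]$ and $\|f(x^\circ)-f(x)\|=O(\beta)\le\xi\|b\|/2$. ∎

### 6.3 A Nearly Optimal Stationary Point

**Lemma 6.3.** Let $\sigma(1+\eta)\le\tau_c$. There are $x^*$ and $\mu^*$ such that, with $t^*:=\alpha(x^*)$ and $y^*:=y(t^*,\mu^*)$:

- Part 1. $\mathrm{err}(x^*)\le\mathrm{OPT}+\xi$, $\ \beta/2\le t^*\le T+\xi$, and $\|u(x^*)\|=O(n)$.
- Part 2. $\nabla H_{y^*}(x^*)=0$ and $|\mu^*|=O(n^2/\xi)$.
- Part 3. $\max y^*\le\tau:=\max\{4,(\sigma+\xi)(1+\eta+\xi)\}$.

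**Proof of Part 1.** On $\{\alpha>0\}$, consider $\Psi:=L+p(\alpha)$, where
$$p(t):=\max\{0,1-t/\beta\}^2+\max\{0,(t-T)/\xi\}^2.$$
We have $\Psi(x^\circ)=L(x^\circ)<1/4$. Every $x$ with $\Psi(x)\le\Psi(x^\circ)$ satisfies
$$\beta/2\le\alpha(x)\le T+\xi,\qquad \mathrm{err}(x)\le\mathrm{err}(x^\circ),\qquad \|u(x)\|\le2\alpha(x).$$
This sublevel set is compact by Fact 3.2. Let $x^*$ minimize $\Psi$.

**Proof of Part 2.** Take $\mu^*$ from Lemma 4.1. Then $\nabla H_{y^*}(x^*)=0$ and $|\mu^*|\le t^*+2\beta+2(t^*)^2/\xi$.

**Proof of Part 3.** If $t^*<\beta$, then $|\mu^*|\le3\beta$, so $\max y^*\le4$. If $t^*\ge\beta$, then $p'(t^*)\ge0$. By Parts 2 and 3 of Lemma 4.1, we can apply Lemma 6.1 with $v=t^*b$ and with $\eta+\xi$ in place of $\eta$. ∎

## 7 The Convex Minimizer is Analytic

In this section, let $\sigma(1+\eta)<\tau_c$. Fix $\gamma>0$ such that $\tau_c-\gamma$ is rational and $\max\{4,\sigma(1+\eta)\}\le\tau_c-3\gamma$. For small $\xi$, Lemma 6.3 gives $\max y^*\le\tau_c-2\gamma$, so $x^*=x(t^*,\mu^*)$.

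The shift $\mu^*$ can be of order $-1/\xi$. To obtain a running time polynomial in $\log(1/\xi)$, we need a radius of analyticity that grows with $|\mu^*|$.

**Lemma 7.1.** Let $\nu:=1+|\mu^*|$ and $\rho:=c_1n^{-4}$, for a small constant $c_1>0$. Consider the complex polydisc $|t-t^*|\le\rho$, $|\mu-\mu^*|\le\rho\nu$.

- Part 1. Its real points satisfy $\max y(t,\mu)\le\tau_c-\gamma$.
- Part 2. $U$ extends holomorphically to it, with $\|U\|_\infty=O(n)$.

**Proof of Part 1.** We have $\tau_c-y_i^*\ge2\gamma$. If $\mu^*\le-5$, we also have $\tau_c-y_i^*\ge\nu/2$, and otherwise $\nu\le6$. Hence
$$\tau_c-y_i^*\ge\gamma\nu/3.\tag{1}$$
On the polydisc, $y_i$ changes by at most $2\rho\nu\le(\tau_c-y_i^*)/2$.

**Proof of Part 2.** Put $z:=Ax^*$, $w:=\exp(z)$ and $D:=\mathrm{diag}(h_{y^*}''(z))$. Fact 3.2 gives $|z_i|,w_i=O(n)$. Lemma 5.1 and (1) give
$$1+\nu w_i=O(D_{ii}).\tag{2}$$
Use the norm $\|\delta\|_D:=\|D^{1/2}\delta\|$ on $\mathbb C^n$. In this norm, $\Pi:=A(A^\top DA)^{-1}A^\top D$ is the orthogonal projection onto $A\mathbb C^d$. For $y=y(t,\mu)$ and $\delta\in A\mathbb C^d$, define
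$$G(\delta):=\Pi\big(\delta-D^{-1}h_y'(z+\delta)\big).$$
Its fixed points are the solutions of $A^\top h_y'(z+\delta)=0$.

For $|\delta_i|\le1$, we have
$$\begin{aligned}|h_{y_i}''(z_i+\delta_i)-D_{ii}|&\le O(n^2+\nu w_i)|\delta_i|+O(\rho\nu w_i)\\&\le O(n^2|\delta_i|+\rho)D_{ii},\end{aligned}$$
where the first step follows from the first formula in Lemma 5.1 and $|y_i^*|=O(\nu)$, and the second follows from (2). Thus $G$ is $1/2$-Lipschitz on a ball $\|\delta\|_D\le c_2n^{-2}$. Here $c_2>0$ is a constant independent of the small constant $c_1$.

Next, stationarity of $x^*$ gives
$$G(0)=\Pi D^{-1}\big((t-t^*)\,b\circ\phi'(z)+(\mu-\mu^*)\phi'(z)\big).$$
If $|\mu^*|\le1$, this has norm $O(n^2\rho)$. If $|\mu^*|>1$, we use stationarity again, in the form
$$\Pi D^{-1}\phi'(z)=(\mu^*)^{-1}\Pi D^{-1}\big((u(x^*)-t^*b)\circ\phi'(z)\big).$$
Since $|\mu-\mu^*|\le2\rho|\mu^*|$, we again get $\|G(0)\|_D=O(n^2\rho)$.

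For small $c_1$, the map $G$ therefore sends the ball into itself. Its iterates from $0$ are holomorphic in $(t,\mu)$ and converge uniformly to a fixed point $\delta(t,\mu)$. For real $(t,\mu)$ this point is real, and Part 1 with strong convexity gives $z+\delta=Ax(t,\mu)$. The required extension is $\phi(z+\delta(t,\mu))$. ∎

## 8 Hardness Above the Threshold

In this section, we reduce from Fact 3.5. The negative curvature at $-\ln2$ creates a double well for each vertex. Additional rows fix the normalizer.

**Lemma 8.1.** If $\sigma(1+\eta)>\tau_c$, there is a constant $\epsilon_0>0$ for which $\mathsf{SRR}(\sigma,\eta)$ with $\epsilon=\epsilon_0$ is NP-hard. This holds when $A$ has bounded entries and at most two nonzeros per row. If $\sigma>\tau_c$, one may also require $\|b\|_1=1$.

*Proof.* **Step 1: constants.** Choose a rational $\bar y$ with $\tau_c<\bar y<\min\{5,\sigma(1+\eta)\}$. Choose a rational $\mu_0$ slightly below $\eta\bar y/(1+\eta)$, so that
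$$0\le\mu_0<1,\qquad \bar y-\mu_0<\sigma,\qquad \mu_0<\eta(\bar y-\mu_0).\tag{3}$$
If $\sigma>\tau_c$, we may instead take $\bar y<\sigma$ and $\mu_0=0$.

Let $\zeta:=\psi(\bar y)>0$. By Lemma 5.1, there is a rational $\lambda$ with $h_{\bar y}''(\lambda\zeta)<0$. Define
$$W(s):=\sum_\pm(\phi(\lambda\zeta\pm s)-\bar y)^2,\qquad V(s):=\sum_\pm(\phi(\pm s)-1)^2.$$
The function $W$ is even, tends to infinity, and has $W''(0)<0$. Let $s_*>0$ be its smallest positive global minimizer. The function $V$ is even, vanishes at $0$, and increases strictly with $|s|$.

Choose $s_0\in(0,s_*)$ with $a_2V(2s_0)>a_1V(2s_*)$. Then choose an integer $K$ such that $K(W(s)-W(s_*))\ge3V(2s_0)$ whenever $|s|\le s_0$.

**Step 2: the graph objective.** For a graph on $[N]$ with maximum degree 3 and edge set $E$, let
$$\Phi(x):=K\sum_{j=1}^NW(x_j)+\sum_{\{j,k\}\in E}V(x_j+x_k).$$
Define constants $C_1<C_2$ by
$$C_1:=KW(s_*)+a_1V(2s_*),\qquad C_2:=KW(s_*)+a_2V(2s_0).$$
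A bipartition with at most $a_1N$ uncut edges, encoded by $x_j=\pm s_*$, has $\Phi\le C_1N$.

Conversely, split the vertices by the signs of an arbitrary $x$. An uncut edge either contributes at least $V(2s_0)$ or has an endpoint with $|x_j|\le s_0$. Such an endpoint has excess cost at least $3V(2s_0)$, which pays for all its edges. Hence
$$\Phi(x)<C_2N\ \Longrightarrow\ \text{the signs of $x$ leave fewer than $a_2N$ edges uncut}.\tag{4}$$

**Step 3: the instance.** Let $Q$ be a large integer constant. Implied constants in the rest of this proof do not depend on $Q$. The variables are $x_0,\dots,x_N$. The following table defines $A$ and a vector $y$.

| Entry of $Ax$ | Copies | Entry of $y$ |
|---|---|---|
| $x_0$ | $Q^2N$ | $\bar y$ |
| $0$ | $QN$ | $1$ |
| $\lambda x_0\pm x_j$ | $K$ per vertex and sign | $\bar y$ |
| $\pm(x_j+x_k)$ | one per edge and sign | $1$ |

Call the last two groups the graph rows. There are $O(N)$ of them.

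Put $Y:=\langle y,\mathbf 1\rangle$ and $b:=(y-\mu_0\mathbf 1)/Y$. Then $b>0$ and $\|b\|_1\le1$, with equality if $\mu_0=0$. Let $\Gamma(x):=\|Yf(x)-y\|^2$. Since $Yf(x)-y$ is orthogonal to $\mathbf 1$,
$$\mathrm{err}(x)^2=\frac{\Gamma(x)+n\mu_0^2}{\|y-\mu_0\mathbf 1\|^2}.\tag{5}$$

**Step 4: completeness.** Encode any bipartition by $x_0=\zeta$ and $x_j=\pm s_*$. Then
$$\|u(x)-y\|^2=\Phi(x)=O(N),\qquad Y/\alpha(x)=1+O(Q^{-2}),\qquad \|u(x)\|=O(Q\sqrt N).$$
It follows that
$$\Gamma(x)\le\Phi(x)+O(N/Q).\tag{6}$$
As $Q\to\infty$, we have $\mathrm{sc}(x)\to\bar y-\mu_0$ and $\mathrm{err}(x)\to\mu_0/(\bar y-\mu_0)$, uniformly over graphs. By (3), $x\in X(\sigma,\eta)$ for large $Q$.

**Step 5: soundness.** Let $x$ be any point with $\Gamma(x)\le C_2N$. The zero rows give $|Y/\alpha(x)-1|=O(Q^{-1/2})$. The rows $x_0$ then give $|x_0-\zeta|=O(Q^{-1/2})$. On the graph rows, $u(x)$ has norm $O(\sqrt N)$.

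Fact 3.2 gives $|\phi(z+s)-\phi(z)|=O(|s|)(1+|\phi(z)|)$ for $|s|\le1$. So replacing $Y/\alpha(x)$ by $1$ and $x_0$ by $\zeta$ changes the residual on the graph rows by $O(\sqrt{N/Q})$ in norm. Therefore
$$\Phi(x)\le\Gamma(x)+O(N/\sqrt Q).\tag{7}$$

**Step 6: conclusion.** Set $\epsilon_0:=Q^{-3}$. Suppose some bipartition leaves at most $a_1N$ edges uncut, and let $\mathrm{err}(\widetilde x)\le\mathrm{OPT}+\epsilon_0$. The denominator in (5) is $O(Q^2N)$, so (6) gives $\Gamma(\widetilde x)\le(C_1+O(1/Q))N$. For large $Q$, (7) gives $\Phi(\widetilde x)<C_2N$. By (4), counting the edges left uncut by the signs of $\widetilde x$ decides the problem in Fact 3.5. ∎

**Remark 8.2** (Without the skip connection). Run the same construction with $\phi=\exp$, $\bar y=2$, $\mu_0=0$ and $\lambda=-1$. Then $h_{\bar y}''(\lambda\zeta)=-1/2$, and estimates (4)–(7) hold unchanged. Appending the column $\mathbf 1$ to $A$ makes every prediction available at every positive scale, without adding new predictions. So the softmax version of Definition 1.3 is NP-hard for all $\sigma,\eta>0$.

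## 9 Main Result

We can now give the algorithm and the classification. Write
$$\mathcal E(u):=\frac{\|u/\langle u,\mathbf 1\rangle-b\|}{\|b\|},\qquad S_j:=\{u:2^{-j}\beta\le\langle u,\mathbf 1\rangle\le T+j\xi\}.$$
All comparisons with $T$ have slack, so a rational approximation of $T$ suffices.

**Algorithm 1** (for $\sigma(1+\eta)<\tau_c$).

1. Let $\xi$ be a small constant multiple of $\epsilon$. Compute $\beta$ by Lemma 6.2. Let $M=O(n^2/\xi)$ be the bound on $|\mu^*|$ in Lemma 6.3, and let $k=\Theta(\log(n/(\beta\xi)))$ be sufficiently large.
2. Cover $[0,T+1]\times[-M,5]$ by $O(n\rho^{-2}\log M)$ rational rectangles. A rectangle with center $(t_1,\mu_1)$ must have half-widths at most $\rho/40$ and $\rho(1+|\mu_1|)/40$. Dyadic intervals in $1+|\mu|$, subdivided evenly, achieve this.
3. For each rectangle on which $\max y(t,\mu)\le\tau_c-\gamma$, rescale it to $[-1,1]^2$ and do the following.
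   - Compute $U$ to accuracy $16^{-k}$ on the equispaced $(k+1)\times(k+1)$ grid. Interpolate these values by a polynomial vector $P$.
   - Minimize $\mathcal E(P)$ to accuracy $\xi$, subject to $P\in S_2$ and $\mathcal E(P)\le1$. Skip the rectangle if this is infeasible.
   - Take a rational point within $16^{-k}$ of such a minimizer. Apply Lemma 5.2 there, with accuracy $16^{-k}$, to obtain a candidate $x$.
4. Test the candidates numerically, keeping all with $u(x)\in S_3$ and none with $u(x)\notin S_4$. Return a kept candidate whose error is least, up to $\xi$.

**Theorem 9.1** (Main theorem). Fix $\sigma>0$ and $0<\eta<1/5$.

- Part 1. If $\sigma(1+\eta)<5-\ln2$, Algorithm 1 solves $\mathsf{SRR}(\sigma,\eta)$ in deterministic time $\mathrm{poly}(\text{size},\log(1/\epsilon))$.
- Part 2. If $\sigma(1+\eta)=5-\ln2$, the problem is solvable in deterministic time $\mathrm{poly}(\text{size},1/\epsilon)$.
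- Part 3. If $\sigma(1+\eta)>5-\ln2$, the problem is NP-hard for some constant $\epsilon>0$.

In Parts 1 and 2, the output also satisfies $0<\mathrm{sc}(\widetilde x)\le\sigma+\epsilon$. Part 3 allows outputs of any scale.

**Proof of Part 1.** There are polynomially many rectangles and calls to Lemma 5.2. On $S_2$, the condition $\mathcal E(P)\le\theta$ is the polynomial inequality
$$\|P-\langle P,\mathbf 1\rangle b\|^2\le\theta^2\|b\|^2\langle P,\mathbf 1\rangle^2.$$
It has two variables and degree $O(k)$. By Fact 3.4, we can bisect first on $\theta$ and then on the two coordinates. This finds the rational point in Step 3 in polynomial time. The candidates lie in the polytopes of Lemma 5.2, so Step 4 also takes polynomial time.

For correctness, consider a rectangle containing $(t^*,\mu^*)$. Its center satisfies $1+|\mu_1|\le2\nu$. Hence its 16-fold complex enlargement lies in the polydisc of Lemma 7.1. The rectangle is therefore processed, and Fact 3.6 gives $\|P-U\|_\infty=O(n4^{-k})$ on it.

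By Cauchy's estimate, each coordinate of $U$ is $O(n)$-Lipschitz in the rescaled variables. Also, $\mathcal E$ is $\mathrm{poly}(n/\beta)$-Lipschitz on the vectors of $S_4$ with entries $O(n)$. Since $U(t^*,\mu^*)\in S_1$, our choice of $k$ ensures that $P(t^*,\mu^*)$ is feasible in Step 3. It also ensures that the candidate $x$ from this rectangle has $u(x)\in S_3$. Finally,
$$\mathrm{err}(x)\le\mathcal E(P(t^*,\mu^*))+2\xi\le\mathrm{err}(x^*)+3\xi\le\mathrm{OPT}+4\xi,$$
where the first step follows from the minimization and the approximation bounds, the second from the bound on $P-U$, and the third from Lemma 6.3. The output has error at most $\mathrm{OPT}+5\xi$ and positive scale at most $\sigma+4\xi$.

**Proof of Part 2.** Let $\xi$ be a small constant multiple of $\epsilon^3n^{-12}$, and take $x^*$ from Lemma 6.3. We generate candidates in two ways.

First, fix a rational $\eta'\in(\eta,1/5)$ and run Algorithm 1 for $(1,\eta')$ with accuracy $\epsilon/2$. It halts in polynomial time even if $X(1,\eta')$ is empty, and any output has scale in $(0,2]$. If $t^*<1$, then $x^*\in X(1,\eta')$, so this candidate suffices.

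Second, apply Lemma 5.2 with accuracy $\xi$ at every $(t,\mu)\in\xi\mathbb Z^2$ with
$$0\le t\le T+1,\qquad |\mu|\le M+1,\qquad \max y(t,\mu)\le\tau_c-\xi,$$
where $M=O(n^2/\xi)$ is as before. Lemma 6.3 gives $\max y^*\le\tau_c+O(\xi)$. So one of these points has $\|y-y^*\|_\infty=O(\xi)$.

For that point, put $z:=Ax(t,\mu)$, $z^*:=Ax^*$ and $\ell:=\|z-z^*\|_\infty$. Then
$$\begin{aligned}c_0\,\ell\min\{1,\ell\}^3&\le\langle h_y'(z)-h_y'(z^*),z-z^*\rangle\\&=\langle(y-y^*)\circ\phi'(z^*),z-z^*\rangle\\&\le O(n^2\xi)\,\ell,\end{aligned}$$
where the first step follows from Part 3 of Lemma 5.1 and monotonicity of $h_y'$, the second from the two stationarity conditions, and the third from Fact 3.2.

Thus $\ell=O((n^2\xi)^{1/3})$ and $\|U(t,\mu)-u(x^*)\|_1=O(n^2\ell)$. If $t^*\ge1$, the error and the normalizer of this candidate differ from those of $x^*$ by $O(n^4\xi^{1/3})\le\epsilon/4$.

Test the grid candidates numerically. Keep all with $3/4\le\alpha\le T+\epsilon/2$, and none outside $1/2\le\alpha\le T+\epsilon$. Among these and the first candidate, return one whose error is least, up to $\epsilon/4$.

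**Proof of Part 3.** This is Lemma 8.1. ∎

## 10 Conclusion

The skip connection in $\exp(Ax)+Ax$ creates a region in which normalized least squares is globally solvable without regularization. Softmax has no such region unless P = NP. For relative error below $1/5$, the region is exactly $\sigma(1+\eta)\le5-\ln2$.

Three questions remain open. We have not determined the boundary for $\eta\ge1/5$. If $b$ must sum to exactly one, our bounds leave the strip $\tau_c/(1+\eta)<\sigma\le\tau_c$ undecided. Finally, our running time has a large exponent, and we do not know whether nearly input-sparsity time is possible below the curve.

## Appendix A. Spurious Local Minima Below the Threshold

Here we show that $L$ is nonconvex, and that local search can fail, at arbitrarily small scale and error.

**Lemma A.1.** Let $\sigma,\eta>0$ and $d\ge2$. There are $A\in\mathbb R^{(d+2)\times d}$ and a probability vector $b$ such that $X(\sigma,\eta)$ contains a zero of $L$ and at least $d-1$ local minima with positive loss.

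*Proof.* Take $b$ with distinct positive entries. We first show that the analytic curve $t\mapsto\psi(tb)$ meets every proper subspace at only a discrete set of parameters. Otherwise, $\sum_ig_i\psi(tb_i)\equiv0$ for some $g\neq0$. Since $\psi$ is not a polynomial, this gives $\sum_ig_ib_i^k=0$ for infinitely many $k$. That is impossible, because the largest $b_i$ with $g_i\neq0$ dominates.

We can therefore choose $t_1,\dots,t_d\in(0,T)$ such that the vectors $\psi(t_jb)$ are independent. Use them as the columns of $A$. Each standard basis vector $e_j$ is then a zero of $L$. It is an isolated zero, because every zero satisfies $Ax=\psi(\alpha(x)b)$.

Choose disjoint small closed balls around the $e_j$ on which $0<\mathrm{sc}<\sigma$, $\mathrm{err}<\eta$ and $x_j\ne0$, with $L>0$ on their boundaries. After any sufficiently small perturbation of $A$, each ball still lies in $X(\sigma,\eta)$ and contains a local minimum in its interior.

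Perturb only columns $2,\dots,d$, so that $e_1$ remains a zero. A zero in the $j$-th ball, for $j\ge2$, would require
$$A_{*,j}=x_j^{-1}\Big(\psi(tb)-\sum_{k\ne j}x_kA_{*,k}\Big).$$
With the other columns fixed, the right side is a smooth function of the $d+1$ parameters $(t,x)$. Its image has measure zero in $\mathbb R^{d+2}$. By Fubini's theorem, almost every small perturbation leaves positive loss in all $d-1$ of these balls. ∎
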